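\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restate}[1]{\par\medskip\noindent{\bf #1.}\ \itshape}{\par}
\renewcommand{\phi}{\varphi}
\newcommand{\imp}{\Rightarrow}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CX}{\mathcal{C}_X}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\RB}{\mathrm{RB}}

\title{Reasoning About Knowledge of Unawareness:\\
A Corrected Axiomatization with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and R\^ego [2009] introduced a logic of awareness with
propositional quantifiers in which the language may vary from world to
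world. Their main theorem says that a certain system axiomatizes explicit
knowledge and awareness in this logic, for each of the eight combinations
of reflexive, transitive, and Euclidean possibility relations. We give a
short proof of this theorem in the two cases where the relations are both
reflexive and Euclidean, and show by a three-world example that
completeness fails in the other six. When their Barcan axiom is replaced
by the Barcan formula relativized to awareness, the same short proof gives
soundness and completeness in all eight cases. As in their paper, the set
of primitive propositions is countably infinite, awareness is generated by
primitive propositions, and agents know what they are aware of.
\end{abstract}

\section{INTRODUCTION}

In the logic of Fagin and Halpern [1988], an agent knows a formula
explicitly when it holds at every world she considers possible and she is
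aware of it. Halpern and R\^ego [2006] added quantifiers over formulas, so
that an agent can know that there is something she is unaware of. Halpern
and R\^ego [2009] (HR below) then gave each world its own language, as is
done in economics [Modica and Rustichini 1999; Heifetz, Meier, and
Schipper 2006]. This lets an agent be unsure whether she is aware of
everything.

HR's main result, their Theorem 4.1, concerns the language of explicit
knowledge and awareness. It asserts that one axiom system, extended by any
choice of the usual axioms for reflexive, transitive, and Euclidean
relations, is sound and complete for the corresponding structures. Both
halves of their argument are laborious. Soundness of modus ponens goes
through a substitution theorem, proved by two transformations of models.
Completeness uses ``acceptable'' sets that are maximal relative to a
sublanguage, and two different constructions of successor worlds.

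Our aim is a simpler proof. The theorem cannot be proved exactly as
stated, because \emph{its completeness claim is false unless the relations
are required to be both reflexive and Euclidean}. HR's version of the
Barcan axiom is too weak. We replace it by a stronger one, which says that
the Barcan formula holds for quantifiers restricted to what the agent is
aware of. Under HR's standing assumptions, recalled in
Section~\ref{sec:hr}, we prove that the resulting system is sound and
complete in all eight cases. In the two reflexive and Euclidean cases the
new axiom is derivable, so there we obtain HR's theorem with no change.

The proof rests on two observations. For soundness, it is enough to show,
by induction on derivations, that all quantifier-free substitution
instances of a theorem are valid. No model has to be modified. For
completeness, we attach to each potential witness a \emph{guard}, a
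sentence that must hold for the witness to enter the language of a world.
One extension lemma then builds every world that we need, and its language
with it.

Much of the method is classical. The extension lemma is the
$\omega$-completeness argument of Henkin [1957], in the form used for
modal logics with the Barcan formula by Thomason [1970] and Hughes and
Cresswell [1996]; guards play the part of the existence predicate of free
logic. From HR we take the outline of the canonical model, in which worlds
carry co-infinite languages and related worlds agree on awareness. Our
derivation of the new axiom adapts Prior's [1956] derivation of the Barcan
formula in S5, whose relevance to awareness was noted by Halpern and
R\^ego [2006]. Our counterexample is modeled on Kripke's [1963] refutation
of that formula by growing domains.

All references to HR are to the 2009 version; we have not checked the
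journal version [Halpern and R\^ego 2013]. Halpern and Piermont [2019]
extend the axiomatization to a richer language, relying on the soundness
lemmas of the journal version. They use equivalence relations, to which
our counterexample does not apply. We know of no earlier report of the
incompleteness.

Section~\ref{sec:hr} recalls HR's logic, and Section~\ref{sec:new}
introduces the new axiom. The theorems are stated in Section~\ref{sec:ax},
and Section~\ref{sec:disc} compares our argument with HR's. The appendix
contains the proofs, which use none of the results just cited.

\section{THE HR MODEL}\label{sec:hr}

Fix agents $1,\dots,n$, where $n\ge1$, a countably infinite set $\Phi$ of
primitive propositions (\emph{atoms}, for short), and a countably infinite
set of variables. Formulas are built from atoms and variables using
$\neg$, $\land$, $\forall x$, and the operators $A_i$ (awareness) and
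$X_i$ (explicit knowledge). A \emph{sentence} has no free variables. Let
$\Phi(\phi)$ be the set of atoms in $\phi$; an \emph{$L$-sentence} is a
sentence $\phi$ with $\Phi(\phi)\subseteq L$. We write $\phi[x/\psi]$ for
the result of putting $\psi$ for the free occurrences of $x$ in $\phi$,
and $\phi[q/x]$ for the result of putting $x$ for the atom $q$.

A \emph{structure} $M$ has a set of worlds and assigns to each world $s$ a
nonempty language $\Lg(s)\subseteq\Phi$, truth values for the atoms in
$\Lg(s)$, and, for each agent $i$, a set $\K_i(s)$ of worlds and a set
$\A_i(s)\subseteq\Lg(s)$. (HR assume that awareness is generated by
primitive propositions, so we record only the atoms that $i$ is aware of.)
A sentence is \emph{defined} at $s$ if it is an $\Lg(s)$-sentence. Only
defined sentences can be true. For these, atoms and connectives are
treated classically, and
\begin{itemize}
\item $A_i\phi$ is true at $s$ iff $\Phi(\phi)\subseteq\A_i(s)$;
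\item $X_i\phi$ is true at $s$ iff $\Phi(\phi)\subseteq\A_i(s)$ and $\phi$
is true at all $t\in\K_i(s)$;
\item $\forall x\phi$ is true at $s$ iff $\phi[x/\psi]$ is true at $s$ for
all quantifier-free $\Lg(s)$-sentences $\psi$.
\end{itemize}
The recursion is on the number of quantifiers, and then on length. A
sentence is \emph{valid in $M$} if it is true wherever it is defined.

Agents \emph{know what they are aware of} (\emph{ka}) if
$\A_i(s)=\A_i(t)$ whenever $t\in\K_i(s)$. For $C\subseteq\{r,t,e\}$, let
$\N^C$ be the class of structures that satisfy \emph{ka} and whose
relations $\K_i$ are reflexive ($r$), transitive ($t$), and Euclidean
($e$), as listed in $C$.

Derivations consist of sentences. Let $\AX_0$ be the following part of
HR's system.
\begin{center}
\begin{tabular}{ll}
Prop & instances of propositional tautologies\\
AGPP & $A_i\phi\Leftrightarrow\bigwedge_{p\in\Phi(\phi)}A_ip$
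  \quad(just $A_i\phi$ if $\Phi(\phi)=\emptyset$)\\
XA & $A_i\phi\imp X_iA_i\phi$\\
A0$_X$ & $X_i\phi\imp A_i\phi$\\
K$_X$ & $(X_i\phi\land X_i(\phi\imp\psi))\imp X_i\psi$\\
1$_\forall$ & $\forall x\phi\imp\phi[x/\psi]$,
  for $\psi$ a quantifier-free sentence\\
K$_\forall$ & $\forall x(\phi\imp\psi)\imp(\forall x\phi\imp\forall x\psi)$\\
N$_\forall$ & $\phi\imp\forall x\phi$, for $x$ not free in $\phi$\\
MP & from $\phi$ and $\phi\imp\psi$ infer $\psi$\\
Gen$_X$ & from $\phi$ infer $A_i\phi\imp X_i\phi$\\
Gen$_\forall$ & from $\phi$ infer $\forall x\,\phi[q/x]$, for $q$ an atom
\end{tabular}
\end{center}
In Gen$_\forall$, as usual, $q$ must not occur in the scope of a
quantifier on $x$. HR's full system, which we call $\AX_e$, is $\AX_0$
together with
\begin{center}
\begin{tabular}{ll}
Barcan$^*_X$ & $(A_i\forall x\phi\land\forall x(A_ix\imp X_i\phi))
  \imp X_i((\forall xA_ix)\imp\forall x\phi)$\\
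FA$^*_X$ & $(\forall x\neg A_ix)\imp X_i\forall x\neg A_ix$.
\end{tabular}
\end{center}
The axioms that correspond to $r$, $t$, and $e$ are, respectively,
\[
\mathrm{T}_X\colon X_i\phi\imp\phi,\qquad
4_X\colon X_i\phi\imp X_iX_i\phi,\qquad
5_X\colon(\neg X_i\phi\land A_i\phi)\imp X_i\neg X_i\phi.
\]
Let $\CX$ be the set of those that correspond to members of $C$. HR's
Theorem 4.1 states that $\AX_e\cup\CX$ is sound and complete with respect
to $\N^C$ for every $C$.

\section{THE NEW AXIOM}\label{sec:new}

The conclusion of Barcan$^*_X$ is informative only about possible worlds
where the agent is aware of everything. But \emph{ka} constrains all the
worlds she considers possible. The \emph{relativized Barcan axiom}
expresses this:
\[
\RB\colon\quad(A_i\forall x\phi\land\forall x(A_ix\imp X_i\phi))
\imp X_i\forall x(A_ix\imp\phi).
\]

\begin{proposition}\label{pro:valid}
$\RB$, Barcan$^*_X$, and FA$^*_X$ are valid in every structure that
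satisfies ka.
\end{proposition}

\begin{proof}
Let the antecedent of RB be true at $s$, and let $t\in\K_i(s)$. Then
$\Phi(\phi)\subseteq\A_i(s)=\A_i(t)\subseteq\Lg(t)$. If $\psi$ is
quantifier-free and $A_i\psi$ is true at $t$, then $A_i\psi$ is true at
$s$. Hence $X_i\phi[x/\psi]$ is true at $s$, and $\phi[x/\psi]$ is true at
$t$. So $\forall x(A_ix\imp\phi)$ is true at $t$, and therefore so is
$(\forall xA_ix)\imp\forall x\phi$. This proves the first two claims. For
the third, $\forall x\neg A_ix$ is true at $s$ iff $\A_i(s)=\emptyset$.
\end{proof}

Whether RB adds anything to HR's system depends on $C$.

\begin{proposition}\label{pro:rb}
\leavevmode
\begin{itemize}
\item[(a)] Every instance of $\RB$ is derivable in
$\AX_0\cup\{\mathrm{T}_X,5_X\}$.
\item[(b)] If $\{r,e\}\not\subseteq C$, then the instance of $\RB$ with
$i=1$ and $\phi=(x\imp X_1x)$ is not derivable in $\AX_e\cup\CX$.
\end{itemize}
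\end{proposition}

The reason for (b) is that HR's axioms remain valid in some structures
where awareness grows along $\K_i$.

\section{AXIOMATIZATION}\label{sec:ax}

Our main result covers all eight classes of structures. It does not need
FA$^*_X$.

\begin{theorem}\label{thm:main}
For every $C\subseteq\{r,t,e\}$, the system $\AX_0\cup\{\RB\}\cup\CX$ is
sound and complete with respect to $\N^C$.
\end{theorem}

Together with the two propositions, this determines exactly how much of
HR's statement is true.

\begin{theorem}\label{thm:hr}
For every $C\subseteq\{r,t,e\}$, the system $\AX_e\cup\CX$ is sound with
respect to $\N^C$. It is complete if and only if $\{r,e\}\subseteq C$.
\end{theorem}

For equivalence relations, HR also treat implicit knowledge. A sentence
$K_i\phi$ that is defined at $s$ is true there iff $\phi$ is true at all
$t\in\K_i(s)$. In each language, quantifiers range over the
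quantifier-free sentences of that language. Write $A_i^*\phi$ for
$K_i(\phi\lor\neg\phi)$, and let $\AX^*$ be
$\AX_e\cup\{\mathrm{T}_X,4_X,5_X\}$ with $K_i$ and $A_i^*$ in place of
$X_i$ and $A_i$. Our proof carries over.

\begin{theorem}\label{thm:K}
The following are sound and complete with respect to $\N^{\{r,t,e\}}$:
\begin{itemize}
\item[(a)] $\AX^*$ together with AGPP, $A_i\phi\imp K_iA_i\phi$ (KA), and
$X_i\phi\Leftrightarrow(K_i\phi\land A_i\phi)$ (A0), for the language with
quantifiers and the operators $K_i$, $X_i$, and $A_i$;
\item[(b)] $\AX^*$, for the language with quantifiers and the operators
$K_i$;
\item[(c)] the axioms and rules of $\AX^*$ that involve no quantifiers,
for the quantifier-free language with the operators $K_i$.
\end{itemize}
\end{theorem}

This is HR's Theorem 4.3, except that their system for (a) retains the
axiom $\neg A_i\phi\imp K_i\neg A_i\phi$, which they themselves point out
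is not valid.

\section{DISCUSSION}\label{sec:disc}

The difficulty with soundness is that the premise of a rule may be
undefined at a world where its conclusion is defined. HR respond by
proving that validity is closed under substitution. We use only the fact
that substitution instances of the \emph{axioms} are valid, which can be
seen by inspection. The argument then works one structure at a time, so it
also gives the underivability in Proposition~\ref{pro:rb}(b). Once
completeness is known, it follows that the rules and quantifier-free
substitution preserve validity in $\N^C$.

The gap in HR's completeness proof is in the construction of a successor
world. When that world is not forced to satisfy $\forall xA_ix$, they add
new atoms as witnesses and declare the agent unaware of all of them. This
does not handle a sentence $\exists x(A_ix\land\neg\phi)$. By \emph{ka},
its witness must be something that the agent was already aware of, and it
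takes RB to show that such a witness is available.

Guards remove the need for HR's case distinction. A new atom joins the
language of the successor only if the agent turns out to be unaware of it.
So if $\forall xA_ix$ holds there, no new atom joins. Guards also let us
use ordinary maximal consistent sets in the full language: the language of
a world serves only to say where its witnesses are found.

\appendix
\section{PROOFS}

We begin with soundness. Call a structure \emph{monotone} if
$\A_i(s)\subseteq\A_i(t)$ whenever $t\in\K_i(s)$. This is weaker than
\emph{ka}.

\begin{lemma}\label{lem:sound}
Let $M$ be a monotone structure whose relations have the properties in
$C$. Let $\mathcal{S}$ consist of some of the schemes $\RB$, Barcan$^*_X$,
and FA$^*_X$, each valid in $M$. Then every theorem of
$\AX_0\cup\mathcal{S}\cup\CX$ is valid in $M$.
\end{lemma}

\begin{proof}
The axioms are valid in $M$. For XA this is monotonicity. For the rest of
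$\AX_0$ it is immediate from the truth clauses (a vacuous quantifier in
1$_\forall$ uses $\Lg(s)\ne\emptyset$). For $\CX$ the usual arguments
apply, since a sentence that $i$ is aware of at $s$ is one that she is
aware of, and that is defined, throughout $\K_i(s)$.

A \emph{substitution} $\sigma$ replaces each atom by a quantifier-free
sentence. We show by induction on derivations that, if $\phi$ is a
theorem, then $\sigma\phi$ is valid in $M$ for every $\sigma$.
Substitutions take axioms to axioms, except in the case of AGPP. There the
result is valid because
$\Phi(\sigma\phi)=\bigcup_{p\in\Phi(\phi)}\Phi(\sigma p)$. For the rules,
let $s$ be a world where $\sigma$ applied to the conclusion is defined.

\emph{MP.} Let $\sigma'$ agree with $\sigma$ on $\Phi(\psi)$ and send
every other atom to some $p\in\Lg(s)$. Then $\sigma'\phi$ and
$\sigma'\phi\imp\sigma\psi$ are defined at $s$, and so true at $s$ by the
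induction hypothesis. Hence $\sigma\psi$ is true at $s$.

\emph{Gen$_\forall$.} Let $\beta$ be a quantifier-free $\Lg(s)$-sentence,
and let $\sigma'$ be $\sigma$ altered to send $q$ to $\beta$. Then
$(\sigma(\phi[q/x]))[x/\beta]=\sigma'\phi$, which is defined, and so true,
at $s$.

\emph{Gen$_X$.} If $A_i\sigma\phi$ is true at $s$, then $\sigma\phi$ is
defined, and so true, throughout $\K_i(s)$.
\end{proof}

Write $\Sigma\vdash\phi$ if $\vdash\beta\imp\phi$ for some finite
conjunction $\beta$ of members of $\Sigma$. Two rules are available in
every system that extends $\AX_0$ by axioms.
\begin{itemize}
\item[(Q)] If $\Sigma\vdash\chi[x/q]$ and the atom $q$ occurs in neither
$\Sigma$ nor $\chi$, then $\Sigma\vdash\forall x\chi$.
\item[(N)] If $\vdash(\beta_1\land\dots\land\beta_k)\imp\gamma$, then
$\vdash(X_i\beta_1\land\dots\land X_i\beta_k\land A_i\gamma)\imp X_i\gamma$.
\end{itemize}
For (Q), apply Gen$_\forall$ to $\beta\imp\chi[x/q]$, and then K$_\forall$
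and N$_\forall$. For (N), by A0$_X$ and AGPP the antecedent implies that
$i$ is aware of the theorem $\beta_1\imp(\cdots\imp(\beta_k\imp\gamma))$;
now apply Gen$_X$, and K$_X$ $k$ times.

For completeness, fix $C$ and let $\vdash$ refer to
$\AX_0\cup\{\RB\}\cup\CX$. A set $L\subseteq\Phi$ is \emph{co-infinite} if
$\Phi-L$ is infinite. A \emph{canonical world} is a pair $(\Gamma,L)$,
where $\Gamma$ is a maximal consistent set of sentences over all of
$\Phi$, $L$ is co-infinite, and, for every sentence $\forall x\chi$,
\begin{equation}
\text{if $\chi[x/q]\in\Gamma$ for all $q\in L$, then
$\forall x\chi\in\Gamma$.}\tag{H}
\end{equation}
Taking $\chi=x\land\neg x$ shows that $L$ is nonempty.

\begin{lemma}\label{lem:ext}
Let $R\subseteq\Phi$ be co-infinite, let $g_q$ be a sentence (the
\emph{guard} of $q$) for each $q\in R$, and let $\Sigma$ be a set of
sentences such that, for every sentence $\forall x\chi$,
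\begin{equation}
\text{if $\Sigma\vdash g_q\imp\chi[x/q]$ for all $q\in R$, then
$\Sigma\vdash\forall x\chi$.}\tag{$\omega$}
\end{equation}
If $\Sigma\cup\{\theta\}$ is consistent, then there is a canonical world
$(\Delta,L')$ with $\Sigma\cup\{\theta\}\subseteq\Delta$ and
$L'=\{q\in R:g_q\in\Delta\}$.
\end{lemma}

\begin{proof}
Go through the sentences $\forall x\chi$ in turn, strengthening $\theta$
while keeping it consistent with $\Sigma$. If
$\Sigma\vdash\theta\imp\forall x\chi$, do nothing. Otherwise
$\Sigma\nvdash\forall x(\theta\imp\chi)$, by K$_\forall$ and N$_\forall$.
By ($\omega$), there is then $q\in R$ such that
$\theta\land g_q\land\neg\chi[x/q]$ is consistent with $\Sigma$; make this
the new $\theta$. Let $\Delta$ be a maximal consistent set containing
$\Sigma$ and all the successive sentences $\theta$. For each
$\forall x\chi$, either $\forall x\chi\in\Delta$ or
$\neg\chi[x/q]\in\Delta$ for some $q\in L'$. This is (H).
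\end{proof}

For a canonical world $w=(\Gamma,L)$, put
\[
P_i(w)=\{q\in L:A_iq\in\Gamma\},\qquad
\Sigma_i(w)=\{\phi:\phi\text{ is a $P_i(w)$-sentence and }X_i\phi\in\Gamma\}.
\]
By AGPP, an $L$-sentence $\phi$ is a $P_i(w)$-sentence iff
$A_i\phi\in\Gamma$. So (N) gives
\begin{equation}\label{eq:closed}
\text{if $\phi$ is a $P_i(w)$-sentence and $\Sigma_i(w)\vdash\phi$, then
$X_i\phi\in\Gamma$.}
\end{equation}
The structure $M^c$ consists of the canonical worlds. At $w=(\Gamma,L)$
the language is $L$, the true atoms are those in $\Gamma\cap L$,
$\A_i(w)=P_i(w)$, and
\[
\K_i(w)=\{w'=(\Delta,L'):P_i(w')=P_i(w)\text{ and }
\Sigma_i(w)\subseteq\Delta\}.
\]
The next lemma is the only place where RB is used.

\begin{lemma}\label{lem:succ}
If $w=(\Gamma,L)$ is a canonical world and $\Sigma_i(w)\cup\{\theta\}$ is
consistent, then there is $(\Delta,L')\in\K_i(w)$ with $\theta\in\Delta$
and $L'\cap L=P_i(w)$.
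\end{lemma}

\begin{proof}
Write $P=P_i(w)$ and $\Sigma=\Sigma_i(w)$. Choose an infinite
$N\subseteq\Phi-L$ with $L\cup N$ co-infinite, and put
\[
R=P\cup N,\qquad g_q=A_iq\ \text{ for }q\in P,\qquad
g_q=\neg A_iq\ \text{ for }q\in N.
\]
By XA, $g_q\in\Sigma$ for $q\in P$. So a world $(\Delta,L')$ supplied by
Lemma~\ref{lem:ext} has $L'\cap L=P$ and $P_i(\Delta,L')=P$, as required.
It remains to check ($\omega$).

Suppose that $\Sigma\vdash g_q\imp\chi[x/q]$ for all $q\in R$. Form
$\hat\chi$ from $\chi$ by replacing each atom outside $P$ by its own new
variable, and universally quantifying these variables. For $q\in P$ we
have $\Sigma\vdash\chi[x/q]$. Since $\Sigma$ mentions only atoms in $P$,
repeated use of (Q) gives $\Sigma\vdash\hat\chi[x/q]$, so
$X_i\hat\chi[x/q]\in\Gamma$ by (\ref{eq:closed}). Thus
$A_iq\imp X_i\hat\chi[x/q]$ is in $\Gamma$ for every $q\in L$, and (H)
gives $\forall x(A_ix\imp X_i\hat\chi)\in\Gamma$. As $\forall x\hat\chi$
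is a $P$-sentence, RB yields
\[
\forall x(A_ix\imp\hat\chi)\in\Sigma.
\]
Pick $p\in N$ not occurring in $\chi$. Instantiating $x$ by $p$, and the
new variables by the atoms they replaced, we get
$\Sigma\vdash A_ip\imp\chi[x/p]$. By assumption,
$\Sigma\vdash\neg A_ip\imp\chi[x/p]$. Hence $\Sigma\vdash\chi[x/p]$, and
$\Sigma\vdash\forall x\chi$ by (Q).
\end{proof}

\begin{restate}{Theorem \ref{thm:main}}
For every $C\subseteq\{r,t,e\}$, the system $\AX_0\cup\{\RB\}\cup\CX$ is
sound and complete with respect to $\N^C$.
\end{restate}

\begin{proof}
Soundness follows from Proposition~\ref{pro:valid} and
Lemma~\ref{lem:sound}.

For completeness, we first check that $M^c\in\N^C$. It satisfies
\emph{ka} by definition. Let $w=(\Gamma,L)$. Axiom T$_X$ gives
$\Sigma_i(w)\subseteq\Gamma$, which is reflexivity. Now let
$w'=(\Delta,L')\in\K_i(w)$. Axiom $4_X$ gives
$\Sigma_i(w)\subseteq\Sigma_i(w')$, so $\K_i(w')\subseteq\K_i(w)$, which
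is transitivity. With $5_X$, if $\phi$ is a $P_i(w)$-sentence outside
$\Sigma_i(w)$, then $\neg X_i\phi\in\Sigma_i(w)\subseteq\Delta$. So
$\Sigma_i(w')\subseteq\Sigma_i(w)$ and $\K_i(w)\subseteq\K_i(w')$, which
is the Euclidean property.

Next we show that an $L$-sentence is true at $w=(\Gamma,L)$ iff it belongs
to $\Gamma$. The induction is on the number of quantifiers, and then on
length. Atoms and connectives are immediate, and $A_i\phi$ is handled by
AGPP.

If $\forall x\chi\in\Gamma$, then by 1$_\forall$ each of its instances by
a quantifier-free $L$-sentence is in $\Gamma$, and so is true at $w$. If
$\forall x\chi\notin\Gamma$, then by (H) some $\chi[x/q]$ with $q\in L$ is
not in $\Gamma$, and so is false at $w$.

Consider $X_i\phi$. If $\phi$ is not a $P_i(w)$-sentence, then $X_i\phi$
is false at $w$, and by A0$_X$ it is not in $\Gamma$. Otherwise $\phi$ is
defined throughout $\K_i(w)$, so the induction hypothesis applies there.
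If $X_i\phi\in\Gamma$, then $\phi\in\Sigma_i(w)$, so $\phi$ is true
throughout $\K_i(w)$. If $X_i\phi\notin\Gamma$, then
$\Sigma_i(w)\cup\{\neg\phi\}$ is consistent by (\ref{eq:closed}), and
Lemma~\ref{lem:succ} gives a world in $\K_i(w)$ where $\phi$ is false.
This completes the induction.

Finally, suppose that $\nvdash\phi$. Apply Lemma~\ref{lem:ext} with
$\Sigma=\emptyset$, $\theta=\neg\phi$, an infinite and co-infinite
$R\supseteq\Phi(\phi)$, and guards $g_q=(q\imp q)$. Condition ($\omega$)
holds by (Q). We obtain a world $(\Delta,R)$ of $M^c$ at which $\phi$ is
defined and false.
\end{proof}

We now turn to HR's system.

\begin{proof}[Proof of Proposition~\ref{pro:rb}]
(a) We omit the subscript $i$. Put $\alpha=\forall x(Ax\imp X\phi)$ and
$\gamma=\forall x(Ax\imp\phi)$; both have the same atoms as $\phi$. Let
$q$ be an atom not in $\phi$, and write $\phi_q$ for $\phi[x/q]$. By
1$_\forall$, $\vdash(Aq\land\neg X\phi_q)\imp\neg\alpha$. So by (N),
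\[
\vdash(XAq\land X\neg X\phi_q\land A\neg\alpha)\imp X\neg\alpha.
\]
This antecedent follows from $A\alpha\land Aq\land\neg\phi_q$, by AGPP,
XA, T$_X$, and $5_X$. Hence
$\vdash(A\alpha\land\neg X\neg\alpha)\imp(Aq\imp\phi_q)$, and (Q) gives
$\vdash(A\alpha\land\neg X\neg\alpha)\imp\gamma$. By (N) again,
\[
\vdash(XA\alpha\land X\neg X\neg\alpha\land A\gamma)\imp X\gamma.
\]
This antecedent follows from $A\forall x\phi\land\alpha$, by the same four
axioms. So RB is derivable.

(b) Let $M$ have worlds $s_0,s_1,s_2$, each with language $\{p,q,q'\}$.
Let $p$ be true everywhere, $q$ true only at $s_1$, and $q'$ false
everywhere. For every agent $i$, put
\[
\A_i(s_0)=\{p\},\qquad\A_i(s_1)=\A_i(s_2)=\{p,q\},\qquad
\K_i(s_1)=\K_i(s_2)=\{s_1,s_2\}.
\]
If $e\notin C$, let $\K_i(s_0)=\{s_0,s_1,s_2\}$; then $\K_i$ is reflexive
and transitive. Otherwise $r\notin C$, and we let $\K_i(s_0)=\{s_1,s_2\}$;
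then $\K_i$ is transitive and Euclidean. In either case $M$ is monotone
and has the properties in $C$. (By design, it does not satisfy \emph{ka}.)

No agent is ever aware of $q'$, so $\forall xA_ix$ is false everywhere.
Thus the consequent of Barcan$^*_X$ is true wherever $A_i\forall x\phi$
is. Every agent is always aware of $p$, so the antecedent of FA$^*_X$ is
false everywhere. Both schemes are therefore valid in $M$, and by
Lemma~\ref{lem:sound} so is every theorem of $\AX_e\cup\CX$.

Now let $\phi=(x\imp X_1x)$. By induction, every quantifier-free
$\{p\}$-sentence $\psi$ has the same truth value at all three worlds. So
$\psi\imp X_1\psi$ is true everywhere, and $\forall x(A_1x\imp X_1\phi)$
is true at $s_0$. So is $A_1\forall x\phi$, since $\phi$ contains no
atoms. But $A_1q\land q\land\neg X_1q$ is true at $s_1$, so
$X_1\forall x(A_1x\imp\phi)$ is false at $s_0$. This instance of RB is not
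valid in $M$, and so is not derivable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hr}]
Soundness follows from Proposition~\ref{pro:valid} and
Lemma~\ref{lem:sound}. If $\{r,e\}\subseteq C$, completeness follows from
Theorem~\ref{thm:main} and Proposition~\ref{pro:rb}(a). If not, the
sentence in Proposition~\ref{pro:rb}(b) is valid in $\N^C$ and not
derivable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
Suppose that the $\K_i$ are equivalence relations, and put
$\A_i^*(s)=\bigcap_{t\in\K_i(s)}\Lg(t)$. These sets satisfy \emph{ka}, and
$K_i$ and $A_i^*$ obey the truth clauses of $X_i$ and $A_i$ with $\A_i^*$
in place of $\A_i$. All substitution instances of AGPP, KA, and A0 are
valid. So the proofs of Proposition~\ref{pro:valid} and
Lemma~\ref{lem:sound} give soundness.

For completeness in (a) and (b), repeat the proofs of
Proposition~\ref{pro:rb}(a) and Theorem~\ref{thm:main} with $K_i$ and
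$A_i^*$ in place of $X_i$ and $A_i$, also in the definitions of $P_i$ and
$\Sigma_i$. One step of the induction needs a new argument: if $\phi$ is
an $L$-sentence but not a $P_i(w)$-sentence, we must show that $K_i\phi$
is false at $w=(\Gamma,L)$. Since $\Sigma_i(w)\subseteq\Gamma$ is
consistent, Lemma~\ref{lem:succ} gives a world in $\K_i(w)$ whose language
meets $L$ in exactly $P_i(w)$, and $\phi$ is undefined there.

In (b), take $\A_i(w)=\emptyset$. In (a), take
$\A_i(w)=\{q\in L:A_iq\in\Gamma\}$. If $q\in\A_i(w)$, then
$K_iA_iq\in\Gamma$ by KA, so $q\in P_i(w)$ and $A_iq\in\Sigma_i(w)$. Hence
$\A_i(w)\subseteq\A_i(w')$ for $w'\in\K_i(w)$, and \emph{ka} follows by
symmetry. The induction step for $A_i\phi$ is given by AGPP, and A0
reduces the step for $X_i\phi$ to those for $K_i\phi$ and $A_i\phi$.

For (c), argue as in (b), but replace (H) by the requirement that $L$ be
nonempty. Lindenbaum's lemma then replaces Lemma~\ref{lem:ext}. In
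Lemma~\ref{lem:succ}, if $P_i(w)\ne\emptyset$, take $L'=P_i(w)$ and any
maximal consistent $\Delta\supseteq\Sigma_i(w)\cup\{\theta\}$. If
$P_i(w)=\emptyset$, there are no $P_i(w)$-sentences, so the induction
needs only some world in $\K_i(w)$ whose language is disjoint from $L$.
Take $L'=\{p\}$ with $p\notin L$, and any maximal consistent $\Delta$
containing $\neg A_i^*p$. This sentence is satisfiable, and hence
consistent by soundness.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Fagin, R. and J. Y. Halpern (1988). Belief, awareness, and limited
reasoning. \emph{Artificial Intelligence} 34, 39--76.
\item Halpern, J. Y. and E. Piermont (2019). Partial awareness. In
\emph{Proc.\ AAAI 2019}. arXiv:1811.05751.
\item Halpern, J. Y. and L. C. R\^ego (2006). Reasoning about knowledge of
unawareness. In \emph{Proc.\ KR 2006}. arXiv:cs/0603020.
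\item Halpern, J. Y. and L. C. R\^ego (2009). Reasoning about knowledge of
unawareness revisited. In \emph{Proc.\ TARK 2009}. Version with proofs:
arXiv:0906.4321.
\item Halpern, J. Y. and L. C. R\^ego (2013). Reasoning about knowledge of
unawareness revisited. \emph{Mathematical Social Sciences} 65, 73--84.
\item Heifetz, A., M. Meier, and B. C. Schipper (2006). Interactive
unawareness. \emph{Journal of Economic Theory} 130, 78--94.
\item Henkin, L. (1957). A generalization of the concept of
$\omega$-completeness. \emph{Journal of Symbolic Logic} 22, 1--14.
\item Hughes, G. E. and M. J. Cresswell (1996). \emph{A New Introduction
to Modal Logic}. Routledge.
\item Kripke, S. (1963). Semantical considerations on modal logic.
\emph{Acta Philosophica Fennica} 16, 83--94.
\item Modica, S. and A. Rustichini (1999). Unawareness and partitional
information structures. \emph{Games and Economic Behavior} 27, 265--298.
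\item Prior, A. N. (1956). Modality and quantification in S5.
\emph{Journal of Symbolic Logic} 21, 60--62.
\item Thomason, R. H. (1970). Some completeness results for modal
predicate calculi. In K. Lambert (Ed.), \emph{Philosophical Problems in
Logic}, 56--76. Reidel.
\end{list}

\end{document}
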